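# Almost sure discrimination of Weibull and log-Weibull type tails by the largest observations

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Tables of the largest insurance claims, the highest bids or the best test results often omit the number of observations behind them. Their compiler may also choose when to publish. We ask how long such a table must be for a hypothesis about the tail to be decided correctly at every sufficiently late moment of publication.

Let $X_1,X_2,\dots$ be independent, with distribution function $F$, density $f$ and infinite right endpoint. Put $\overline F=1-F$, $h=f/\overline F$ and $\Lambda=-\ln\overline F$. Fix $k\ge0$ and write $m=k+1$. The *list* at time $n\ge m$ is the vector of the $m$ largest order statistics,
$$M_n=(X_{n,n},\dots,X_{n-k,n})\in D=\{z=(x_1,\dots,x_k,y):\ x_1>\dots>x_k>y\}.$$
Given the last coordinate $y$, the other coordinates have the density
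$$L(z)=k!\prod_{j=1}^k\frac{f(x_j)}{\overline F(y)},$$
which does not involve $n$. For two hypotheses $F_0,F_1$ we attach the index $i=0,1$ to these objects and put $R=L_1/L_0$.

Rodionov (2016) studied the limit distribution of $\ln R$ for close hypotheses as $k\to\infty$. His examples include the normal and log-normal families and the Weibull, log-Weibull and Gumbel type densities
$$f_W\propto e^{-x^\gamma},\qquad f_{LW}\propto e^{-(\ln x)^\gamma},\qquad f_G\propto e^{\gamma x-e^{\gamma x}},\tag{1}$$
supported on $x\ge0$, $x\ge1$ and $x\ge0$ respectively. We take $\gamma>1$.

A *test* is a sequence of Borel functions $\varphi_n:D\to\{0,1\}$, so it sees only the current list. It is *blind* if $\varphi_n$ does not depend on $n$. It *discerns* $F_0$ and $F_1$ if
$$P_i\big(\varphi_n(M_n)=i\text{ for all large }n\big)=1,\qquad i=0,1.$$
By the Hewitt–Savage law, any other test errs infinitely often with probability one under one of the hypotheses. The compiler can then obtain a wrong verdict simply by waiting.

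For $\gamma_0<\gamma_1$ in any of the families (1), the two largest observations already make both error probabilities tend to zero. We prove that a blind discerning test exists if and only if
$$k>\frac{\gamma_0}{\gamma_1-\gamma_0},$$
and that comparing $R$ with a constant requires exactly one more order statistic. This follows from necessary and sufficient conditions valid for arbitrary densities, with $n$ hidden or known. For closer hypotheses, where the list must grow, we find its critical length with the exact constant.

Testing with finitely many errors from the whole sample was studied by Cover (1973) and Dembo and Peres (1994). Song (2004) used the fact that $L$ is free of $n$ for auctions with an unknown number of bidders. The results on discrimination by extremes known to us concern convergence in distribution or in probability. Rodionov (2017, 2023) constructs consistent procedures with $k\to\infty$. Di Tillio, Ottaviani and Sørensen (2026) show, for monotone likelihood ratios and known $n$, that an upper order statistic of bounded rank gives consistency exactly when the likelihood ratios are unbounded.

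Among almost sure results, Deheuvels, Haeusler and Mason (1988) found that $\ln\ln n$ is the critical order of $k$ for strong consistency of Hill's estimator. Our impossibility statements concern all tests, so they need a zero–one law for arbitrary events $\{M_n\in A_n\}$. The series criteria of Klass (1984, 1985) for $k=0$ and of Wang (1997) for fixed $k$ treat the events $\{X_{n-k,n}\le u_n\}$. Theorem 1 covers all Borel sets $A_n$.

## 2. Main results

Let $I_m=1$ and $I_j=\mathbf 1\{M_j\ne M_{j-1}\}$ for $j>m$. Given Borel sets $A_n\subset D$, put
$$\zeta_j=I_j\,\mathbf 1\{M_n=M_j\in A_n\text{ for some }n\ge j\},\qquad N_n=\sum_{j=m}^n\zeta_j .$$
Thus $N_\infty$ counts the distinct lists that ever hit their target. Put also
$$w_j(z)=\inf\{l\ge0:\ z\in A_{j+l}\},\qquad \phi_j(z)=F(y)^{w_j(z)},$$
with $\phi_j(z)=0$ if $w_j(z)=\infty$.

**Theorem 1.** *For arbitrary Borel sets $A_n$,*
$$EN_n=\sum_{j=m}^n\frac mj\,E\phi_j(M_j),\qquad \operatorname{Var}N_n\le16m\,EN_n .$$
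*The probability that $M_n\in A_n$ infinitely often is $0$ if $EN_\infty<\infty$ and $1$ otherwise. In the second case $N_n/EN_n\to1$ almost surely. If $A_n=A$ for all $n$, then*
$$EN_\infty=m\int_Ah(y)L(z)\,dz.\tag{2}$$

The density of $M_n$ under $F_i$ is
$$g_{i,n}(z)=\frac{n!}{(n-m)!}\,F_i(y)^{n-m}f_i(y)\prod_{j=1}^kf_i(x_j).$$
Denote $G_{i,n}(z)=\big(\overline F_i(y)+m/n\big)g_{i,n}(z)$.

**Theorem 2.** *(i) A blind test discerning $F_0$ and $F_1$ exists if and only if*
$$J=\int_D\min\big(h_0(y)L_0(z),\,h_1(y)L_1(z)\big)\,dz<\infty .$$
*In that case $\mathbf 1\{h_1L_1>h_0L_0\}$ is such a test.*

*(ii) A discerning test, allowed to depend on $n$, exists if and only if*
$$K=\sum_{n\ge m}\int_D\min(G_{0,n},G_{1,n})\,dz<\infty .$$
*In that case $\mathbf 1\{G_{1,n}>G_{0,n}\}$ is such a test.*

To evaluate these criteria, suppose from now on that $f_0$ and $f_1$ are positive and continuous near $+\infty$. For $t=\Lambda_0(x)$ define
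$$r(t)=\frac{h_1(x)}{h_0(x)},\qquad q(t)=\frac{f_1(x)}{f_0(x)} .$$
We consider two types of regularity.

**A.** The function $r$ is regularly varying with positive index.

**B.** The function $q$ is regularly varying with index $-\beta<0$.

**Theorem 3.** *(i) Under A, a blind discerning test exists if and only if*
$$\int^\infty\Big(\frac{\ln t}{r(t)}\Big)^kdt<\infty.\tag{3}$$
*For $k\ge1$ and any $c>0$, the test $\mathbf 1\{R>c\}$ discerns if and only if (3) holds with $k-1$ in place of $k$.*

*(ii) Under B, a discerning test, allowed to depend on $n$, exists if and only if*
$$\int^\infty\big(q(t)\ln t\big)^{k+1}dt<\infty .\tag{4}$$

**Corollary.** *In each family (1), the values $\gamma_0<\gamma_1$ can be discerned by a blind test if and only if $k>\gamma_0/(\gamma_1-\gamma_0)$. Moreover, for $k\ge1$,*
$$\min_T\ \sup_{\gamma>1}\ \limsup_{n\to\infty}\Big|\ln\frac{T(M_n)}{\gamma}\Big|=\frac12\ln\Big(1+\frac1k\Big).$$
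*The minimum is over Borel functions $T:D\to(0,\infty)$, and the upper limit denotes its almost sure value under $\gamma$.*

**Remark 1.** For the standard exponential law against the standard normal law, $r(t)\sim t$. With $n$ hidden, the three largest observations are therefore necessary and sufficient. For $f_i\propto x^{a_i}e^{-x^\gamma}$, or $f_i\propto(\ln x)^{a_i}e^{-(\ln x)^\gamma}$, with $a_0>a_1\geq 0$, condition (4) reads $(k+1)(a_0-a_1)>\gamma$.

The third type of regularity describes hazard rates of the same order.

**C.** $r(t)\to r_\infty\in(0,\infty)$, and $|\ln r(t)|$ is eventually positive and regularly varying.

For $r\neq1$ let
$$\mathcal C(r)=\max_{0\le s\le1}\big[\ln(1-s+sr)-s\ln r\big]=\theta-1-\ln\theta,\qquad\theta=\frac{\ln r}{r-1}.$$
This is the Chernoff information between the exponential laws with rates $1$ and $r$. It satisfies $\mathcal C(r)\sim(\ln r)^2/8$ as $r\to1$. Under C, the function
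$$\kappa(t)=\frac{\ln t}{\mathcal C(r(t))}$$
is regularly varying and tends to infinity.

A list whose length is a function of $n$ would disclose information about $n$. We therefore let the length depend on the maximum. For a Borel function $k(\cdot)$ with nonnegative integer values, the list now consists of the $k(X_{n,n})+1$ largest observations, or the whole sample if there are fewer. A blind test is a Borel function of this list.

**Theorem 4.** *Suppose C holds and $k(x)\sim c\,\kappa(\Lambda_0(x))$ as $x\to\infty$, where $c>0$. A blind discerning test exists if $c>1$ and does not exist if $c<1$.*

**Remark 2.** Almost surely $\kappa(\Lambda_0(X_{n,n}))\sim\kappa(\ln n)$ under both hypotheses. The usual expansions of the hazard rates give these critical lengths.

| Hypotheses | Critical length |
|---|---|
| Normal or log-normal, variance parameters $\gamma_0\ne\gamma_1$ | $\ln\ln n/\mathcal C(\gamma_0/\gamma_1)$ |
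| $N(0,1)$ and $N(a,1)$ | $16a^{-2}\ln n\,\ln\ln n$ |
| $\chi^2_{d+1}$ and $\chi^2_d$ | $32(\ln n)^2\ln\ln n$ |

In the last case, Theorem 3(ii) shows that exactly three observations are needed once $n$ is disclosed.

The scheme of the proofs is as follows. Lemma 1 gives the conditional probability that the list changes, forwards and backwards in time. It reduces $N_n$ to a logarithmic average of symmetric statistics, whose variance is bounded in Lemma 2. This proves Theorem 1, and Theorem 2 follows by bounding the expected number of wrongly judged lists. Lemmas 3 and 4 estimate the overlap of $L_0$ and $L_1$ under A and C.

## 3. Auxiliary lemmas

Let $\mathcal F_n=\sigma(X_1,\dots,X_n)$ and $\mathcal G_n=\sigma(X_{1,n},\dots,X_{n,n},X_{n+1},X_{n+2},\dots)$. Write $g_n$ for the density of $M_n$.

**Lemma 1.** *We have $E(I_n\mid\mathcal G_n)=m/n$, $E(I_{n+1}\mid\mathcal F_n)=\overline F(X_{n-k,n})$, and*
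$$\sum_{n\ge m}\frac{g_n(z)}n=h(y)L(z).\tag{5}$$

**Proof.** The event $I_n=1$ means that $X_n$ is among the $m$ largest of $X_1,\dots,X_n$. Given $\mathcal G_n$, its rank is uniform, which gives the first formula. The second holds because $I_{n+1}=\mathbf 1\{X_{n+1}>X_{n-k,n}\}$. Identity (5) follows from
$$\sum_{n\ge m}\frac{(n-1)!}{(n-m)!}u^{n-m}=k!\,(1-u)^{-m}.\qquad\blacksquare$$

The covariance bound in the next proof is the standard consequence of Hoeffding's (1948) decomposition; compare Dembo, Kagan and Shepp (2001). The last step is a classical inequality of Hardy–Hilbert type.

**Lemma 2.** *Let $Y_j$ be a square integrable symmetric function of $X_1,\dots,X_j$. Then*
$$\operatorname{Var}\sum_{j\le n}\frac{Y_j}j\le4\sum_{j\le n}\frac{\operatorname{Var}Y_j}j .$$
*In particular, if the events $B_j$ are symmetric in $X_1,\dots,X_j$ and $\sum_jP(B_j)/j=\infty$, then almost surely infinitely many of them occur.*

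**Proof.** Hoeffding's decomposition writes $Y_j-EY_j$ as an orthogonal sum over nonempty subsets of $\{1,\dots,j\}$. By symmetry, the variance $v_d$ of a term depends only on the size $d$ of its subset. For $i\le j$, conditioning on $\mathcal F_i$ retains the subsets of $\{1,\dots,i\}$. Hence
$$\operatorname{Var}E(Y_j\mid\mathcal F_i)=\sum_{d\ge1}\binom idv_d\le\frac ij\sum_{d\ge1}\binom jdv_d=\frac ij\operatorname{Var}Y_j .$$
Put $a_j=(\operatorname{Var}Y_j/j)^{1/2}$. The Cauchy–Schwarz inequality gives
$$\frac{|\operatorname{Cov}(Y_i,Y_j)|}{ij}\le \frac{a_ia_j}{\max(i,j)}.$$
Since $2a_ia_j\le a_i^2\sqrt{i/j}+a_j^2\sqrt{j/i}$,
$$\sum_{i,j}\frac{a_ia_j}{\max(i,j)}\le\sum_ia_i^2\sum_j\frac{\sqrt{i/j}}{\max(i,j)}\le\sum_ia_i^2\int_0^\infty\frac{du}{\sqrt u\,\max(1,u)}=4\sum_ia_i^2 .$$
For $Y_j=\mathbf 1_{B_j}$, the variance of the sum is at most four times its mean. If the mean diverges, the sum tends to infinity in probability, and by monotonicity almost surely. $\blacksquare$

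Under A, B or C we apply to the observations an increasing bijection of the line that equals $\Lambda_0$ near $+\infty$ and is linear elsewhere. This changes neither $R$ nor the existence of discerning tests. We may thus assume that, for large $t$,
$$\overline F_0(t)=e^{-t},\qquad h_0(t)=1,\qquad h_1(t)=r(t),\qquad f_1(t)=q(t)e^{-t}.\tag{6}$$
We use the uniform convergence theorem and Potter's bounds for regularly varying functions (Bingham, Goldie and Teugels (1987), Section 1.5).

Let $P_{i,y}$ be the law of $x=(x_1,\dots,x_k)$ with density $L_i(x,y)$. It is the law of an ordered sample from $F_i$ conditioned to exceed $y$.

**Lemma 3.** *Assume A and (6), fix $k\ge1$ and $c>0$, and write $r=r(y)$. As $y\to\infty$,*
$$\int\min(L_0,rL_1)\,dx\sim\frac{(m\ln r)^k}{k!\,r^k},\qquad P_{1,y}(R\le c)\sim\frac{c\,(k\ln r)^{k-1}}{(k-1)!\,r^k}.$$

**Proof.** Under $P_{1,y}$, the variable $\Gamma=\sum_j\int_y^{x_j}r(t)\,dt$ is a sum of $k$ independent standard exponentials. Thus
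$$P_{1,y}(\Gamma>a)\sim \frac{a^{k-1}e^{-a}}{(k-1)!},\qquad a\to\infty.$$
In particular, the event $\Gamma>2m\ln r$ has probability $o(r^{-m})$.

We have $r(t)/r\to1$ uniformly on $[y,y+1]$. On the event $\Gamma\le2m\ln r$ it follows that $x_j-y=O(\ln r/r)$ for all $j$. Uniformly on this event,
$$R=e^{-\Gamma}\prod_jr(x_j)e^{x_j-y}=(1+o(1))\,r^ke^{-\Gamma}.$$
The second assertion follows on taking $a=k\ln r-\ln c+o(1)$. The integral in the first assertion is
$$E_{1,y}\min(R^{-1},r)=(1+o(1))\int_0^{2m\ln r}\min(r^{-k}e^u,r)\frac{u^{k-1}e^{-u}}{(k-1)!}\,du+o(r^{-k}).$$
The range $u\le m\ln r$ contributes $r^{-k}(m\ln r)^k/k!$. The rest contributes $O(r^{-k}(\ln r)^{k-1})$. $\blacksquare$

For $0<s<1$ put
$$\rho_y(s)=\int_y^\infty\Big(\frac{f_0(t)}{\overline F_0(y)}\Big)^{1-s}\Big(\frac{f_1(t)}{\overline F_1(y)}\Big)^sdt .$$
The next lemma adapts Chernoff's (1952) theorem to a moving threshold by the usual exponential tilting.

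**Lemma 4.** *Assume C and (6). There is $s_*\in(0,1)$ such that $-\ln\rho_y(s_*)\sim\mathcal C(r(y))$ as $y\to\infty$. Along any sequence of pairs $(y,k)$ with $y\to\infty$ and $a=k\,\mathcal C(r(y))\to\infty$,*
$$\int\min(L_0,L_1)\,dx\ge e^{-(1+o(1))a}.$$

**Proof.** Fix $s$ and put $d_s(r)=1-r^s/(1-s+sr)$. Let $\xi>y$ have hazard rate $1-s+sr(t)$. Then
$$\rho_y(s)=\int_y^\infty r(t)^s\exp\Big(-\int_y^t(1-s+sr(u))\,du\Big)dt=1-E\,d_s(r(\xi)).$$
If $r_\infty\ne1$, then $d_s(r(t))$ has a limit in $(0,1)$. If $r_\infty=1$, it is equivalent to $s(1-s)(\ln r(t))^2/2$. In both cases it is regularly varying.

The variable $\xi-y$ is stochastically smaller than an exponential variable of rate $1-s$. Hence $d_s(r(\xi))/d_s(r(y))\to1$ in probability, and this ratio is uniformly integrable by Potter's bounds. So $1-\rho_y(s)\sim d_s(r(y))$, and
$$\frac{-\ln\rho_y(s)}{\mathcal C(r(y))}\to\psi(s)=\begin{cases}\big[\ln(1-s+sr_\infty)-s\ln r_\infty\big]/\mathcal C(r_\infty),&r_\infty\ne1,\\[2pt]4s(1-s),&r_\infty=1.\end{cases}$$
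The smooth function $\psi$ attains its maximum $1$ at some $s_*\in(0,1)$. This proves the first assertion.

Let $Q$ have the density $L_0^{1-s_*}L_1^{s_*}/\rho_y(s_*)^k$. For $\varepsilon>0$ and small $\eta>0$, Markov's inequality gives
$$Q(\pm\ln R>\varepsilon a)\le e^{-\eta\varepsilon a}\Big(\frac{\rho_y(s_*\pm\eta)}{\rho_y(s_*)}\Big)^k=\exp\big(a[1-\psi(s_*\pm\eta)-\eta\varepsilon+o(1)]\big).$$
Since $1-\psi(s_*\pm\eta)=O(\eta^2)$, this tends to zero for a sufficiently small fixed $\eta$. Finally, $\min(L_0,L_1)\ge L_0^{1-s_*}L_1^{s_*}e^{-|\ln R|}$. The integral is therefore eventually at least $\frac12\rho_y(s_*)^ke^{-\varepsilon a}$, and $\varepsilon$ is arbitrary. $\blacksquare$

## 4. Proofs

**The proof of Theorem 1.**

Write $\phi_j$ for $\phi_j(M_j)$. A list $z$ that appears at time $j$ hits its target exactly when $w_j(z)$ is finite and the next $w_j(z)$ observations do not exceed $y$. Hence $E(\zeta_j\mid\mathcal F_j)=I_j\phi_j$, and Lemma 1 gives $E\zeta_j=(m/j)E\phi_j$. If $A_n=A$, then $\phi_j=\mathbf 1_A(M_j)$, and (2) follows from (5).

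Decompose $N_n-EN_n=S_1+S_2+S_3$, where
$$S_1=\sum_{j=m}^n(\zeta_j-I_j\phi_j),\qquad S_2=\sum_{j=m}^n\Big(I_j-\frac mj\Big)\phi_j,\qquad S_3=m\sum_{j=m}^n\frac{\phi_j-E\phi_j}j .$$

Let $\Delta_j$ be the $j$th term of $S_1$. Then $\Delta_j=I_j\Delta_j$ and $E(\Delta_j\mid\mathcal F_j)=0$. If $i<j$ and $I_j=1$, the list $M_i$ has been replaced by time $j$ and never returns. Thus $\Delta_iI_j$ is $\mathcal F_j$-measurable, and $E\Delta_i\Delta_j=0$. Since $E\Delta_j^2\le E\zeta_j$, we get $ES_1^2\le EN_n$.

The $j$th term of $S_2$ has conditional mean zero given $\mathcal G_j$, and all later terms are $\mathcal G_j$-measurable. These terms are therefore orthogonal too, and
$$ES_2^2\le\sum_{j=m}^n\frac mjE\phi_j^2\le EN_n.$$

Each $\phi_j$ is a symmetric function of $X_1,\dots,X_j$ with values in $[0,1]$. By Lemma 2,
$$ES_3^2\le4m^2\sum_{j=m}^n\frac{E\phi_j}j=4m\,EN_n.$$
Together these bounds give $\operatorname{Var}N_n\le(2+2\sqrt m)^2EN_n\le16m\,EN_n$.

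Almost surely every list lasts a finite time. So $M_n\in A_n$ infinitely often exactly when $N_\infty=\infty$. This has probability zero if $EN_\infty<\infty$.

Otherwise let $n_l$ be the first $n$ with $EN_n\ge l^2$, so that $EN_{n_l}\le l^2+1$. Chebyshev's inequality and the Borel–Cantelli lemma give $N_{n_l}/EN_{n_l}\to1$ almost surely. Monotonicity extends this to the whole sequence. $\blacksquare$

**The proof of Theorem 2.**

(i) By Theorem 1, the blind test $\mathbf 1_A$ discerns if and only if
$$\int_Ah_0L_0\,dz+\int_{D\setminus A}h_1L_1\,dz<\infty .$$
This sum is at least $J$, with equality for $A=\{h_1L_1>h_0L_0\}$.

(ii) For targets $A_n$, count only the hits at the first and last moments of each list:
$$N^*=\sum_{n\ge m}(I_n+I_{n+1})\mathbf 1\{M_n\in A_n\}.$$
Then $N^*\le2N_\infty$, and by Lemma 1,
$$E_iN^*=\sum_n\int_{A_n}G_{i,n}\,dz.\tag{7}$$
Suppose that $(\varphi_n)$ discerns. Under $F_i$ take $A_n=\{\varphi_n\ne i\}$. Theorem 1 shows that (7) is finite for both $i$, and the sum of these two series is at least $K$. Hence $K<\infty$.

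Conversely, let $K<\infty$ and $\varphi_n=\mathbf 1\{G_{1,n}>G_{0,n}\}$. We claim that $\varphi_n(z)$ is monotone in $n$ for each $z$. Choose the densities so that $f_i=0$ wherever $F_i=0$. Then $G_{i,n}(z)$ is either zero for all $n$ or positive for all $n$, and we need only consider the case where both are positive.

Put $p_i=\overline F_i(y)$. Up to a factor free of $n$, the ratio $G_{1,n}/G_{0,n}$ equals
$$\Big(\frac{1-p_1}{1-p_0}\Big)^n\frac{np_1+m}{np_0+m}.$$
If $p_0\ge p_1$, its logarithmic derivative in $n$ is
$$\ln\frac{1-p_1}{1-p_0}-\frac{m(p_0-p_1)}{(np_0+m)(np_1+m)}\ge(p_0-p_1)\Big(1-\frac1m\Big)\ge0 .$$
The case $p_0\le p_1$ is symmetric, so the claim holds.

Consequently, a list that is ever judged wrongly is judged wrongly at its first or last moment. For the error sets of this test we thus have $N_\infty\le N^*$. The two series (7) add up to $K$, so almost surely there are finitely many errors under each hypothesis. $\blacksquare$

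**The proof of Theorem 3.**

(i) Bounded values of $y$ do not affect convergence, because
$$\int_{\{y\le y_0\}}h_iL_i\,dz=\Lambda_i(y_0)<\infty.$$
For $k=0$, both $J$ and (3) diverge. For $k\ge1$, Lemma 3 and $\ln r(t)\asymp\ln t$ show that $J<\infty$ is equivalent to (3).

By (2), the test $\mathbf 1\{R>c\}$ discerns exactly when both integrals
$$\int^\infty r(y)P_{1,y}(R\le c)\,dy,\qquad\int^\infty P_{0,y}(R>c)\,dy$$
converge. By Lemma 3, the first integrand is of exact order $(\ln y/r(y))^{k-1}$. Once $c\,r(y)\ge1$, the second is at most $\int\min(L_0,r(y)L_1)\,dx$, which is of smaller order. This proves (i). It also shows that both error probabilities tend to zero for every $k\ge1$, as stated in the introduction.

(ii) Put $q_n=q(\ln n)$ and $\ell_n=\ln\ln n$. The substitution $t=\ln n$ shows that (4) is equivalent to
$$\sum_n\frac{(q_n\ell_n)^m}n<\infty.\tag{8}$$
Note that $q_n\ell_n\to0$ and $\overline F_1(t)\sim q(t)e^{-t}$. We compare $K$ with the series (8).

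For an upper bound, let $y_n=\ln(n/(4\ell_n))$. Under $F_0$ and for $n\ge2m$, the variable $n\overline F_0(X_{n-k,n})$ has density at most $v^ke^{-v/2}$. Hence
$$\int_{\{y\le y_n\}}G_{0,n}\,dz\le\frac1n\int_{4\ell_n}^\infty(v+m)v^ke^{-v/2}\,dv=O\Big(\frac{\ell_n^m}{n(\ln n)^2}\Big),$$
which is summable. Since $n\overline F_1(y_n)\sim4q_n\ell_n$, we also have
$$\int_{\{y>y_n\}}G_{1,n}\,dz\le\Big(\overline F_1(y_n)+\frac mn\Big)\big(n\overline F_1(y_n)\big)^m=O\Big(\frac{(q_n\ell_n)^m}n\Big).$$
So (8) implies $K<\infty$.

For a lower bound, let $\varepsilon=\beta/4$. Let $D_n$ consist of the lists with all coordinates in $[\ln(n/(\varepsilon\ell_n)),\,\ln n]$. On $D_n$, for large $n$,
$$F_0(y)^{n-m}\ge(\ln n)^{-2\varepsilon}\ge q_n^m .$$
Uniformly on $D_n$ we also have $F_1(y)^{n-m}\to1$, and $f_1/f_0\sim q_n$ at each coordinate. Thus, for large $n$,
$$\min(g_{0,n},g_{1,n})\ge\tfrac12(nq_n)^me^{-y-x_1-\dots-x_k}\quad\text{on }D_n.$$
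The exponential factor has integral $(\varepsilon\ell_n-1)^m/(m!\,n^m)$ over $D_n$. As $G_{i,n}\ge g_{i,n}/n$, the finiteness of $K$ implies (8). Theorem 2(ii) completes the proof. $\blacksquare$

**The proof of the Corollary.**

Let $V(x)$ be $x$, $\ln x$ or $e^x$ for the three families respectively. By l'Hospital's rule, $h\sim(V^\gamma)'$ and $\Lambda\sim V^\gamma$. Therefore
$$r(t)\sim\frac{\gamma_1}{\gamma_0}\,t^{\gamma_1/\gamma_0-1},$$
and (3) holds exactly when $k(\gamma_1/\gamma_0-1)>1$.

The upper limit in the second assertion is almost surely constant, by the Hewitt–Savage law. Suppose it is smaller than $\frac12\ln(1+1/k)$ under both $\gamma_0$ and $\gamma_1=\gamma_0(1+1/k)$. Then $\mathbf 1\{T>\sqrt{\gamma_0\gamma_1}\}$ discerns these two values, contrary to the first assertion. This proves the lower bound.

To attain it, put
$$\widehat\gamma(z)=-\frac{\ln\ln\big(V(x_1)/V(y)\big)}{\ln V(y)},\qquad T=\Big(1+\frac1k\Big)^{-1/2}\widehat\gamma,$$
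and set $T=1$ wherever this is undefined or not positive. Write $t=\Lambda(y)$ and $s=\Lambda(x_1)-\Lambda(y)$. Under the measure (2), $t$ has intensity $m\,dt$, and given $t$, the variable $s$ is the maximum of $k$ independent standard exponentials.

For each $\varepsilon>0$, the sets $\{s>2\ln t\}$ and $\{s<t^{-1/k-\varepsilon}\}$ therefore have finite measure, and almost surely they are visited finitely often. Since $(\ln\Lambda)'\sim\gamma(\ln V)'$, along the sequence $M_n$ we have
$$\gamma\ln\frac{V(x_1)}{V(y)}\sim\ln\Big(1+\frac st\Big)\sim\frac st,\qquad \gamma\ln V(y)\sim\ln t .$$
Hence $\widehat\gamma=\gamma(1-\ln s/\ln t)+o(1)$. All its limit points lie in $[\gamma,\gamma(1+1/k)]$, which gives the required bound for $T$. $\blacksquare$

**The proof of Theorem 4.**

We work in the scale (6). For large $t$, both hazard rates lie between constants $\underline h>0$ and $\overline h<\infty$.

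First we locate the list. Under $F_i$, for any fixed $d>0$ and $l_n=\lceil(\ln n)^d\rceil$, almost surely
$$\Lambda_i(X_{n,n})\sim\Lambda_i(X_{n-l_n,n})\sim\ln n.$$
Indeed, for $0<\varepsilon<1$ the probabilities $P_i(\Lambda_i(X_n)>(1+\varepsilon)\ln n)$ are summable. The number of $j\le n$ with $\Lambda_i(X_j)>(1-\varepsilon)\ln n$ is binomial with mean $n^\varepsilon$. For large $n$ it is at most $l_n$ with probability at most $\exp(-n^\varepsilon/8)$, which is summable too.

Now $\Lambda_i(t)/t$ has a positive finite limit, and $\kappa$ grows at most polynomially. So the lowest reported value $y$ and the number $k=k(X_{n,n})$ satisfy, almost surely,
$$y\to\infty,\qquad y\sim X_{n,n},\qquad k\sim c\,\kappa(y).\tag{9}$$

*The case $c>1$.* Choose $\varepsilon>0$ and $c'$ with $1<c'<(1-\varepsilon)c$. For $\eta>0$, call a list *crowded* if more than $\varepsilon k$ of its entries lie in $(y,y+\eta]$.

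Apply (2) to each length, with $y_0$ large and $\overline h\eta<1$. The expected number of distinct crowded lists with $y\ge y_0$ and $k\ge\kappa(y)$ is at most
$$\overline h\int_{y_0}^\infty\sum_{k\ge\kappa(y)}(k+1)\,2^k(\overline h\eta)^{\varepsilon k}\,dy .$$
Since $\kappa(y)/\ln y$ is bounded away from zero, this is finite for a sufficiently small $\eta$, which we now fix. By (9), the reported list is eventually not crowded.

Let $v=\eta\lceil y/\eta\rceil$. Every observation in the sample that exceeds $v$ is in the list, and by (9) their number is eventually at least $c'\kappa(v)$. Our test chooses $F_1$ when the product of
$$\frac{f_1(x)/\overline F_1(v)}{f_0(x)/\overline F_0(v)}$$
over these observations exceeds $1$. For small $v$ its value is arbitrary.

For a fixed large $v\in\eta\mathbb Z$, the successive exceedances of $v$ in the infinite sequence are independent and identically distributed. Let $R_{v,l}$ be the above product over the first $l$ of them. Both $R_{v,l}^{s_*}$ under $F_0$ and $R_{v,l}^{s_*-1}$ under $F_1$ are nonnegative supermartingales in $l$, with mean $\rho_v(s_*)^l$.

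By the maximal inequality and Lemma 4, the probability that $R_{v,l}$ gives the wrong verdict for some $l\ge c'\kappa(v)$ is at most
$$\rho_v(s_*)^{c'\kappa(v)}=v^{-c'+o(1)}.$$
This is summable over the grid. Since $v\to\infty$ as $n\to\infty$, the test discerns.

*The case $c<1$.* Take any blind test, and let $e_n$ be the sum of its two error probabilities at time $n$. The error events are symmetric in the sample. By Lemma 2 it suffices to prove that $\sum_ne_n/n=\infty$.

Let $\alpha\ge0$ be the index of regular variation of $\kappa$. Choose $c<c'<c''<1$ and $b>1$ with $cb^\alpha<c'$. Put
$$B_j=[b^j,b^{j+1}),\qquad k_j=\lceil c'\kappa(b^j)\rceil.$$
For all $j\ge j_0$, say, we have $k(t)\le k_j$ on $B_j$. Thus, when $X_{n,n}\in B_j$ and $n>k_j$, the verdict is a function of the $k_j+1$ largest observations, and this function does not depend on $n$. Summing over $n>k_j$ with (5) gives
$$\sum_n\frac{e_n}n\ge\sum_{j\ge j_0}\int_{\{x_1\in B_j\}}\min(h_0L_0,h_1L_1)\,dz,\tag{10}$$
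where the $j$th integral is over lists of length $k_j+1$.

Restrict that integral to $y\in[b^j,b^{j+1/2}]$. Uniformly in this range,
$$k_j\,\mathcal C(r(y))\to\infty,\qquad k_j\,\mathcal C(r(y))\le(c'+o(1))\ln y .$$
By Lemma 4, $\int\min(L_0,L_1)\,dx\ge y^{-c''}$ for large $j$. The part of this integral with $x_1\notin B_j$ is at most
$$P_{0,y}(x_1\ge b^{j+1})\le k_j\exp\big(-(b^{j+1}-b^{j+1/2})\big)=o(y^{-c''}).$$
Hence the $j$th term of (10) is eventually at least
$$\frac{\underline h}2\int_{b^j}^{b^{j+1/2}}y^{-c''}\,dy,$$
which tends to infinity. The series diverges, so under one of the hypotheses the test errs infinitely often with probability one. $\blacksquare$
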